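# Tight Memory Bounds for ε-Optimal Strategies in Stochastic Energy-Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many memory modes are needed to play $\varepsilon$-optimally in a simple stochastic game $\mathcal G$ with an energy-parity objective. For $\varepsilon$ bounded away from 1, the worst case is $2^{\Theta(|\mathcal G|)}\log(2/\varepsilon)$ for each player. The lower bound holds for randomized strategies with private memory, already in MDPs with fair coins, unit rewards and no parity condition. The upper bound holds for deterministic strategies and binary rewards. It improves a bound of Dantam and Mayr that is doubly exponential for unary rewards.

The logarithmic dependence on $1/\varepsilon$ does not extend to arbitrarily many energy counters. For every $k$ we give one game with $O(k)$ counters in which, for all small $\varepsilon$, Maximizer needs memory at least $k$-fold exponential in $1/\varepsilon$.

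## 1 Introduction

**Background.** In a *simple stochastic game* (SSG), Maximizer and Minimizer move a token through a finite graph, and some moves are made by chance. Maximizer wants the infinite play to satisfy an objective with high probability, and Minimizer wants the opposite. If only one player has choices, the game is a *Markov decision process* (MDP). For reachability and parity objectives, optimal decisions depend only on the current state. Combined objectives often need memory, and the number of memory modes measures the size of a controller.

**Energy-parity.** Here transitions carry integer rewards, which are added to an energy level. Maximizer must keep this level positive forever and also satisfy a parity condition. The best move can depend on the level, which is unbounded. We ask how much a player must remember in order to come within $\varepsilon$ of the value.

**Previous work.** Finite memory suffices in energy-parity games without chance [3], also in several dimensions [6]. With chance, winning almost surely can require infinite memory [16, 17]. Brázdil, Brožek, Etessami and Kučera [2] showed how to approximate the value of the energy objective alone.

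Dantam and Mayr [7] extended this to energy-parity SSGs. Their $\varepsilon$-optimal strategies store the energy level up to a threshold and use $\text{2-EXP}(|\mathcal G|)\cdot\log(1/\varepsilon)$ modes. Binary rewards cost one more exponential. They also give an exponential lower bound for deterministic Maximizer strategies, based on [12]. That bound uses the parity condition and has no factor $\log(1/\varepsilon)$. The memory in it serves as a timer, which biased coins can replace. Finally, they ask whether their results extend to other conjunctions, such as energy together with multi-dimensional rewards.

Related memory bounds are known for finite-horizon MDPs [4], for almost-sure energy-mean-payoff objectives [8], and for mean-payoff-parity objectives and the lifting of strategies from MDPs to games [9].

**Our contributions.** We show how far the memory bound of [7] can be improved. The dependence on the game drops to a single exponential, even for binary rewards. The product of this exponential with $\log(1/\varepsilon)$ is necessary for both players, and neither randomization nor removing the parity condition helps. A related family of MDPs shows that small memory can be almost worthless: the value is close to 1, yet every strategy with subexponential memory wins with probability close to 0.

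We also show that the bound does not survive the extension to multi-dimensional energy. There the factor $\log(1/\varepsilon)$ can become a tower of exponentials, in a game that does not depend on $\varepsilon$.

The one-counter lower bounds use an idea from finite-memory statistics: a small automaton is insensitive to a small change in the bias of its input [13, 15]. Braverman, Garg and Woodruff [1] proved a related bound for computing the majority of fair coins in a stream. The upper bound combines the unfolding of [7] with the energy trades of [17] and an induction on Minimizer's edges as in [3, 17]. We apply this induction to a bound on energy losses, which grows much more slowly than the memory of the strategies involved.

## 2 Preliminaries

**Games and MDPs.** An SSG $\mathcal G$ has a finite set $S$ of states, divided into Maximizer, Minimizer and random states, and a set $E\subseteq S\times S$ of edges. Every state has a successor. Each random state has a rational probability distribution that is positive on all its successors. Edges have rewards $r:E\to\mathbb Z$, with $R=\max|r|$, and states have colors in $\mathbb N$. The *size* $|\mathcal G|$ is $|S|+|E|$ plus the total binary length of all rewards and probabilities.

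**Strategies.** General strategies may randomize and depend on the whole history. A *finite-memory randomized* (FR) strategy has finitely many modes and a random initial mode. It draws each move from a distribution that depends on the state and the mode. After every edge, it draws a new mode from a distribution that depends on the edge and the old mode. The opponent does not see the mode. The strategy is *FD* if all these distributions are Dirac, and *MD* if it is FD with one mode. Fixing an MD Minimizer strategy $\tau$ gives an MDP $\mathcal G^\tau$.

**Objectives.** A play satisfies $\mathsf{EN}(i)$ if $i$ plus the reward of each prefix is positive. It satisfies $\mathsf{EPAR}$ if the least color that occurs infinitely often is even. It satisfies $\mathsf{Gain}$ if it satisfies $\mathsf{EPAR}$ and its prefix rewards are bounded below. Hence $\mathsf{EN}(i)\cap\mathsf{EPAR}\subseteq\mathsf{Gain}$.

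These objectives are Borel, so every state has a value. A strategy is *$\varepsilon$-optimal* if it guarantees the value up to $\varepsilon$ against every opponent. Unless we say otherwise, the objective is $\mathsf{EN}(i)\cap\mathsf{EPAR}$.

An MDP is *plain* if all colors are 0, all rewards lie in $\{-1,0,1\}$, every random branching is a fair coin, and the initial energy is 1. The *winning sink* has a self-loop with reward 0, and the *losing sink* has one with reward $-1$.

**Known facts.** We use the following results.

1. For $\mathsf{EPAR}$ in a finite SSG, both players have MD strategies that are optimal from all states [5].
2. For $\mathsf{Gain}$, Minimizer has an MD strategy that is optimal from all states ([7, Section 4], using [11]).
3. An *end component* of an MDP is a strongly connected set of edges that contains all outgoing edges of its random states. Almost surely, the edges taken infinitely often form an end component. The optimal mean payoff $\gamma$ inside an end component is attained by an MD strategy. There is a function $h$ with $r(s,t)+h(t)-h(s)\le\gamma$ on its controlled edges, and in expectation at its random states [18].
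4. A supermartingale with bounded increments converges almost surely on the event that it is bounded below. A nonnegative supermartingale that starts at 1 ever reaches $z$ with probability at most $1/z$ (Ville's inequality).

## 3 The Main Results

**Theorem 1.** *The following hold for each of the two players.*

1. *There are constants $c,\varepsilon_0>0$ and, for every $n\ge2$, a plain MDP of size $O(n)$ controlled by this player, such that for all $0<\varepsilon\le\varepsilon_0$ every $\varepsilon$-optimal FR strategy has at least $c\,2^n\log(1/\varepsilon)$ modes.*
2. *Fix $\varepsilon_1<1$. For every $n\ge2$ there is a plain MDP of size $O(n)$ controlled by this player in which no FR strategy with at most $2^n$ modes is $\varepsilon_1$-optimal. The constant in $O(n)$ depends on $\varepsilon_1$.*
3. *In every SSG $\mathcal G$ with binary rewards, for every initial state, initial energy and $0<\varepsilon<1$, this player has an $\varepsilon$-optimal FD strategy with $2^{O(|\mathcal G|)}\log(2/\varepsilon)$ modes.*

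*Thus, for fixed $\varepsilon_1<1$ and large $L$, the worst case over games of size at most $L$ is $2^{\Theta(L)}\log(2/\varepsilon)$, uniformly in $0<\varepsilon\le\varepsilon_1$. This holds for FD and for FR strategies.*

In a game with $d$ counters the rewards lie in $\mathbb Z^d$, and the energy condition must hold in every coordinate. Let $\exp_0(z)=z$ and $\exp_{k+1}(z)=2^{\exp_k(z)}$.

**Theorem 2.** *For every $k\ge1$ there is an SSG with $O(k)$ counters, no parity condition and a fixed initial configuration, such that for all sufficiently small $\varepsilon>0$ every $\varepsilon$-optimal FR Maximizer strategy has at least $\exp_k(1/\varepsilon)$ modes.*

The proofs proceed as follows.

1. A strategy with few modes cannot tell when a fair random walk has moved far down (Section 4).
2. We make a decision depend on exactly this information, first once and then at many scales (Section 5).
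3. For the upper bound, we show that energy above $2^{O(|\mathcal G|)}\log(2/\varepsilon)$ is almost irrelevant (Section 6).
4. For Theorem 2, we build buffers whose running costs nearly cancel an income. Maximizer can afford them only if she uses the largest one to its full capacity (Section 7).

## 4 Observing a Random Walk with Finite Memory

Let $m\ge2$ be a power of two. The following gadgets can be built from $O(\log m)$ fair coins.

- $\mathrm{Up}(m)$ exits with probability $1/m$ in each step. Otherwise it gives reward $+1$ and repeats. Its total reward $Z$ has $\Pr(Z\ge y)=(1-1/m)^y$, mean $m-1$ and variance below $m^2$.
- $\mathrm{Down}(m)$ is the same with reward $-1$.
- $\mathrm{Walk}(m)$ exits with probability $q=1/(2m^2)$ in each step. Otherwise it gives reward $+1$ or $-1$ with equal probability and repeats.

Let $Y$ be the total reward of $\mathrm{Walk}(m)$, and let $T$ be its number of $\pm1$ steps. Define $\kappa>0$ by $\cosh\kappa=1/(1-q)$, and put $\lambda=e^{-\kappa}$. The inequalities $1+\kappa^2/2\le\cosh\kappa\le1/(1-\kappa^2/2)$ give
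$$1/m\le\kappa\le1/(m-1).\tag{1}$$
Solving the one-step recurrences gives, for $y\in\mathbb N$,
$$\Pr(Y=y)=\Pr(Y=-y)=\tanh(\kappa/2)\lambda^{y},\qquad \Pr(\text{the walk visits }-y)=\lambda^y.\tag{2}$$
In particular, $\lambda^y/2\le\Pr(Y\le-y)\le\lambda^y$.

**Lemma 3.** *Suppose that $\mathrm{Walk}(m)$ is followed directly by a choice of a player who uses an FR strategy with $M$ modes. Let $A$ be the event that a given option is chosen. Conditionally on any history up to the start of the walk, for all $y\ge0$,*
$$\Pr(A\cap\{Y\le-y\})\le2\,e^{\kappa(M-y/2)}\Pr(A)^{2/3}.$$

*Proof.* Average over the coins inside one step of the gadget. A $+1$ step then acts on the modes by a stochastic matrix $U$, and a $-1$ step by a stochastic matrix $D$. If the walk exits from mode $i$, then $A$ occurs with some probability $\beta_i$. The history only determines the initial distribution of the mode.

Let $\Phi(\alpha_+,\alpha_-)$ be the probability of $A$ when the two kinds of step have probabilities $\alpha_+$ and $\alpha_-$, and the exit has probability $\alpha_0=1-\alpha_+-\alpha_->0$. This is an absorption probability in a Markov chain with $M$ transient states. Its transition probabilities are $\alpha_+U_{ij}+\alpha_-D_{ij}$, $\alpha_0\beta_i$ and $\alpha_0(1-\beta_i)$.

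By the forest formula [10, Chapter 6, §3], the absorption probability from each transient state is a quotient of two sums. Every summand is a product of exactly $M$ transition probabilities, one from each transient state. So if each transition probability is multiplied by a factor in $[\rho_1,\rho_2]$, then $\Phi$ grows by a factor of at most $(\rho_2/\rho_1)^M$.

Put $\alpha=(1-q)/2$, $\theta=\kappa/2$ and $c=\cosh\theta$. The pairs $(\alpha e^{-\theta},\alpha e^{\theta})$ and $(\alpha c,\alpha c)$ have the same exit probability $q'=1-2\alpha c>0$. The factors between the two chains lie in $[e^{-\theta}/c,\,e^\theta/c]$, so
$$\Phi(\alpha e^{-\theta},\alpha e^\theta)\le e^{\kappa M}\Phi(\alpha c,\alpha c).$$
Compare the probability of each sequence of steps with its probability in the original walk, and cancel the common factor $q'/q$. This gives
$$\mathbb E[e^{-\theta Y}\mathbf 1_A]\le e^{\kappa M}\,\mathbb E[c^T\mathbf 1_A].$$
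The left side is at least $e^{\kappa y/2}\Pr(A\cap\{Y\le-y\})$. By Hölder's inequality, $\mathbb E[c^T\mathbf 1_A]\le\mathbb E[c^{3T}]^{1/3}\Pr(A)^{2/3}$. Finally, $\cosh\kappa=2c^2-1$ and $c\le\cosh(1/2)$, so
$$\mathbb E[c^{3T}]=\frac{\cosh\kappa-1}{\cosh\kappa-c^3}=\frac{2(c+1)}{1+c-c^2}\le8.\qquad\square$$

## 5 Proving the Lower Bounds

### 5.1 Small errors

Let $m=2^n$. The MDP $\mathcal M_n$ runs $\mathrm{Up}(m)$ and then $\mathrm{Walk}(m)$. Then the controlling player, who may be either player, makes a single choice between two options.

- *Coin:* a fair coin leads to the winning or the losing sink.
- *Drain:* $\mathrm{Down}(m)$ is run, followed by the winning sink.

**Lemma 4.** *For all $\varepsilon$ below an absolute constant, every $\varepsilon$-optimal FR strategy in $\mathcal M_n$ has $\Omega(m\log(1/\varepsilon))$ modes.*

*Proof.* Call a play *alive* if its energy has stayed positive so far. Suppose that the choice is reached alive with energy $y$. Then Drain wins for Maximizer with probability $1-(1-1/m)^y$. This is at most $1/4$ for $y\le m/4$ and at least $3/4$ for $y\ge2m$.

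Let $A$ be the event that the player takes the option that is better for them at low energy. A *mistake* occurs if the play is alive and either $y\le m/4$ and $A$ fails, or $y\ge2m$ and $A$ holds. A mistake costs at least $1/4$. So an $\varepsilon$-optimal strategy makes one with probability at most $4\varepsilon$.

Let $j$ be the largest integer with $8\cdot4^j\varepsilon\le e^{-2(j+1)}/100$. For small $\varepsilon$ we have $j\ge2$ and $j=\Theta(\log(1/\varepsilon))$. The energy at the start of the walk lies in $(jm,(j+1)m]$ with probability at least $4^{-j}/2$. Hence there is an $x$ in this interval such that, given starting energy $x$, a mistake has probability at most
$$8\cdot4^j\varepsilon\le\lambda^x/100.$$
Here we used $\kappa\le2/m$. Condition on this $x$ from now on.

By (2) and the strong Markov property at the first visit to energy 0, the walk ends alive at level $y\in[1,m/4]$ with probability $\tanh(\kappa/2)(\lambda^{x-y}-\lambda^{x+y})$. We have $\tanh(\kappa/2)\ge\kappa/3$ and $\lambda^{-y}-\lambda^y\ge2\kappa y$. So the sum over these $y$ is at least $\lambda^x\kappa^2m^2/48\ge\lambda^x/48$. Subtracting the mistakes,
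$$\Pr(A\cap\{Y\le-(x-m/4)\})\ge\lambda^x/100.$$
On the other hand, $A$ is a mistake unless the energy visits $2m$ during the walk. Thus
$$\Pr(A)\le\lambda^{x-2m}+\lambda^x/100\le56\lambda^x.$$
Lemma 3 now gives
$$\lambda^x/100\le2e^{\kappa M}\lambda^{x/2}e^{1/4}(56\lambda^x)^{2/3}.$$
Hence $e^{\kappa M}\ge e^{\kappa x/6-9}$, and $M\ge x/6-9/\kappa\ge m(j/6-9)$. $\square$

### 5.2 Errors close to 1

We amplify the gap by repeating a similar decision. The energy cannot be reset, so each round works at a much larger scale than the previous one.

**Lemma 5.** *For every $\eta>0$ and $n\ge2$ there are plain MDPs $\mathcal M^{\max}$ and $\mathcal M^{\min}$, controlled by Maximizer and Minimizer respectively, of size $O_\eta(n)$, with the following properties.*

1. *$\mathcal M^{\max}$ has value at least $1-\eta$. Every FR strategy with at most $2^n$ modes wins with probability at most $\eta$.*
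2. *$\mathcal M^{\min}$ has value at most $\eta$. Under every FR strategy with at most $2^n$ modes, Maximizer wins with probability at least $1-\eta$.*

*Proof.* Let $a$ be a large integer and $p=e^{-a}$. Asymptotic notation in this proof refers to $a\to\infty$ and is uniform in $n$. Put $K=\lceil p^{-33/32}\rceil$, and choose powers of two $\delta,t,\Gamma$ with
$$p^{1/16}\le\delta<2p^{1/16},\qquad t\ge8a/p^2,\qquad\Gamma\ge4at.$$
Then $Kp\to\infty$, while $Kp\delta$, $Kp^{5/4}$ and $p^{1/8}/\delta$ tend to 0.

*Construction.* There are $K$ rounds, followed by the winning sink. Round $i$ has scale $m=m_i=2^n\Gamma^i$ and consists of three steps.

1. Run $2at$ copies of $\mathrm{Up}(m/t)$.
2. Run $\mathrm{Walk}(m)$.
3. The player chooses *Test*, which runs $at$ copies of $\mathrm{Down}(m/t)$, or *Skip*.

In $\mathcal M^{\max}$, Skip leads to the losing sink with probability $\delta$. In $\mathcal M^{\min}$, Test first leads to the winning sink with probability $\delta$. In both MDPs, let $A$ be the event that the option with this $\delta$-risk is chosen. For fixed $a$ the size is $O(n)$.

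*Regular rounds.* By Chebyshev's inequality, step 1 adds an amount within $m$ of $2am$, except with probability $p^2$. Likewise, Test subtracts an amount within $m$ of $am$, except with probability $p^2$.

The energy at the start of round $i$ is at most 1 plus all earlier gains in step 1 and all earlier values of $|Y|$. Since $\mathbb E|Y|\le\sqrt{\mathbb ET}\le2m$, this bound has expectation at most $(4a+5)m_i/\Gamma$. It therefore exceeds $m_i$ with probability at most $p^2$.

Call a round *regular* if it is reached alive and its walk starts with energy in $[(2a-1)m,(2a+2)m]$. Under any strategy, the probability that some round is reached alive but is not regular is at most $2Kp^2=o(1)$.

Condition on the history up to the walk of a regular round, and define
$$\mathit{Near}=\{Y\le-(a-2)m\},\qquad\mathit{Deep}=\{Y\le-(a+3)m\}\subseteq\mathit{Near}.$$
By (1) and (2), both events have probability $\Theta(p)$, and the walk itself exhausts the energy with probability $O(p^2)$. Up to a further error $p^2$, the subtraction in Test is harmless outside $\mathit{Near}$ and fatal on $\mathit{Deep}$.

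For a strategy with at most $2^n\le m$ modes, Lemma 3 gives, for an absolute constant $C$,
$$\Pr(A\cap\mathit{Near})\le Cp^{1/2}\Pr(A)^{2/3}\le p^{1/8}\Pr(A)+O(p^{5/4}).\tag{3}$$
For the second inequality, distinguish whether or not $\Pr(A)^{1/3}\ge Cp^{3/8}$.

*Item 1.* Suppose that Maximizer skips exactly on $\mathit{Near}$. She loses with probability $O(p\delta)$ in each regular round, and hence with probability $o(1)$ in total.

A strategy with at most $2^n$ modes loses in each regular round with probability at least
$$\delta\Pr(A)+\Pr(\mathit{Deep})-\Pr(A\cap\mathit{Near})-p^2.$$
By (3) and $\delta\ge p^{1/8}$, this is $\Omega(p)$. So the strategy wins with probability at most $(1-\Omega(p))^K+o(1)=o(1)$.

*Item 2.* Suppose that Minimizer tests exactly on $\mathit{Deep}$. Each regular round exhausts the energy with probability $\Omega(p)$ and enters the winning sink early with probability $O(p\delta)$. So Maximizer wins with probability at most $(1-\Omega(p))^K+O(Kp\delta)+o(1)=o(1)$.

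Under a strategy with at most $2^n$ modes, (3) shows that a regular round exhausts the energy with probability at most $p^{1/8}\Pr(A)+O(p^{5/4})$. Each occurrence of $A$ ends the rounds with probability $\delta$, so $A$ occurs at most $1/\delta$ times in expectation. Hence Maximizer loses with probability at most $p^{1/8}/\delta+O(Kp^{5/4})+o(1)=o(1)$.

It remains to choose $a$ large enough for the given $\eta$. $\square$

## 6 Reducing the Upper Bound to One Exponential

Fix an SSG $\mathcal G$. Let $v(s)$ be the value of $\mathsf{Gain}$ at $s$, and let $\pi^*$ be the optimal MD Minimizer strategy from Fact 2. Since $\mathsf{Gain}$ ignores finite prefixes, $v(s)$ is the maximum, minimum or average of the values of the successors, according to the type of $s$.

### 6.1 Finding good end components

Obtain $\mathcal H$ from $\mathcal G$ by deleting every Maximizer edge $(s,t)$ with $v(t)<v(s)$, and by turning every state of value 0 into a winning sink of color 0.

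Call an end component *flat* if all its cycles have reward 0, and *rising* if its optimal mean payoff is positive. Call it *good* if it is flat or rising and its least color is even.

**Lemma 6.** *For every MD Minimizer strategy $\tau$ in $\mathcal H$, a good end component is reachable from every state of $\mathcal H^\tau$.*

*Proof.* We first show that, in any MDP, almost every play in $\mathsf{Gain}$ takes the edges of a good end component infinitely often. Let $C$ be an end component that is not rising, and take $h$ from Fact 3. From any fixed time on, add up the increments $r(s,t)+h(t)-h(s)$, stopping before the first edge outside $C$. This is a supermartingale with bounded increments. By Fact 4, it converges on almost all plays in $\mathsf{Gain}$. If such a play eventually uses only edges of $C$, and each of them infinitely often, then all increments on $C$ are 0. So $C$ is flat, and its least color is even because the play satisfies $\mathsf{EPAR}$.

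Now suppose that the set $Z$ of states from which no good end component is reachable is nonempty. It is closed under the edges of $\mathcal H^\tau$, and it contains no state of value 0. Choose $s\in Z$ with $v(s)$ maximal.

In $\mathcal G$, let Minimizer follow $\tau$ from $s$ until Maximizer takes a deleted edge, and then follow $\pi^*$. Plays without a deleted edge stay in $Z$ and almost surely violate $\mathsf{Gain}$. A deleted edge leads to one of finitely many states of value below $v(s)$. So Minimizer holds Maximizer to a constant below $v(s)$, a contradiction. $\square$

### 6.2 Bounding the energy loss

Let $D_s$ be the product of the denominators of the probabilities at $s$, with $D_s=1$ at non-random states. Put
$$\Lambda=(R+1)\prod_{s\in S}4D_s,\quad f=3\Lambda,\quad W=6\Lambda^2+fR+3,\quad B_0=3W+f|S|R,\quad B=3^{|E|}B_0.$$
All these numbers are $2^{O(|\mathcal G|)}$.

Following the idea in [17], we let Maximizer move energy between the outcomes of a random step. A *transfer* at a random state $s$ is an integer vector $(c_t)$, indexed by the successors of $s$, with $|c_t|\le W$. It must be zero or have expectation at most $-1$.

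In the game $\widehat{\mathcal H}$, Maximizer chooses a transfer before each random step. The *adjusted reward* of an edge $(s,t)$ is $f\,r(s,t)+c_t$ if $s$ is random, and $f\,r(s,t)$ otherwise. Let $\mathsf{ST}(b)$ be the set of plays in which every infix has adjusted reward at least $-b$.

**Lemma 7.** *From every state of $\widehat{\mathcal H}$, Maximizer can satisfy $\mathsf{ST}(B)\cap\mathsf{EPAR}$ almost surely.*

*Proof.* We consider all games obtained from $\widehat{\mathcal H}$ by deleting Minimizer edges, keeping at least one at each state. Let $e$ be the number of remaining Minimizer edges minus the number of Minimizer states. We prove the claim with the bound $3^eB_0$ by induction on $e$.

*Base case.* Here Minimizer is fixed to an MD strategy $\tau$. We use two kinds of MD Maximizer strategies in $\mathcal H^\tau$. Each comes with a function $h$ such that $|h|\le\Lambda$ and
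$$\mathbb E[r(s,t)+h(t)]\ge h(s)+1/\Lambda\tag{4}$$
at every state $s$ where the strategy is used.

- To *approach* a target that is reachable from all states, possibly within an end component, follow shortest paths. Let $h$ be $-(R+1)$ times the expected time to reach the target.
- To *pump* in a rising end component, use an MD strategy with a single recurrent class and mean payoff $\gamma>0$. One is obtained from an optimal strategy by directing all other states towards one of its recurrent classes. Let $h$ solve $\mathbb E[r(s,t)+h(t)]=h(s)+\gamma$, with $h=0$ at one state.

In both cases the unknowns solve a nonsingular linear system with at most one row per state. After multiplying row $s$ by $D_s$, its coefficients are integers with absolute sum at most $3D_s$, and its right side is an integer of absolute value at most $(R+1)D_s$. Cramer's rule gives $|h|\le\Lambda$ and $\gamma\ge1/\Lambda$.

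Put $g=\lfloor fh\rfloor$. At a random state, choose $c_t=g(s)-g(t)-f\,r(s,t)+1$. By (4), its expectation is at most $-3+2=-1$, so it is a transfer. Every edge used now has adjusted reward at least $g(s)-g(t)+1$; at non-random states this follows directly from (4). Hence any $\ell$ consecutive steps of one of these strategies have adjusted reward at least $\ell-W$.

Maximizer first approaches the union of the good end components, which is possible by Lemma 6. She then stays in one of them.

- If it is flat, she chooses its edges uniformly at random and uses zero transfers. Every path inside it has adjusted reward at least $-f|S|R$.
- If it is rising, she alternates between pumping for $2W$ steps and approaching a state of least color. A complete pumping phase gains at least $W$, and any part of a phase loses at most $W$. So every infix of the play loses at most $3W$.

In both cases $\mathsf{ST}(B_0)\cap\mathsf{EPAR}$ holds almost surely.

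*Induction step.* Take a Minimizer state $w$ with at least two edges, and split these edges into two nonempty sets. This gives games $\mathcal H_1$ and $\mathcal H_2$ with smaller $e$.

Divide a play into three *threads*. Thread 0 is the part before the first visit to $w$. For $b=1,2$, thread $b$ is the concatenation of the excursions from $w$ that begin with an edge of $\mathcal H_b$. Maximizer plays each thread separately, with the strategy given by induction. For thread 0 she uses the one for $\mathcal H_1$.

Give each thread its own independent randomness, for chance and for Maximizer. Fix Minimizer's randomness and that of two threads. Whenever the third thread is active, the whole history is then a function of that thread's history. So this thread is a play, or a prefix of a play, against some Minimizer strategy in the smaller game.

Almost surely, therefore, each thread obeys the bound $3^{e-1}B_0$, and each infinite thread satisfies $\mathsf{EPAR}$. An infix of the whole play interleaves at most three infixes of threads, so it obeys the bound $3^eB_0$. The least color seen infinitely often is the least such color of one of the infinite threads, so it is even. $\square$

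The strategy just built may use a lot of memory. The next proof replaces it by a small one.

**Lemma 8.** *Let $0<\varepsilon<1$ and $N=B+\lceil W^2\ln(1/\varepsilon)\rceil$. Maximizer has an FD strategy $\sigma^*$ in $\mathcal G$ with $B+1$ modes that satisfies $\mathsf{EN}(i)\cap\mathsf{EPAR}$ with probability at least $v(s)-\varepsilon$, from every state $s$, for every $i\ge N$ and against every Minimizer strategy.*

*Proof.* Extend $\widehat{\mathcal H}$ by a counter $\beta\in\{0,\dots,B\}$ that starts at $B$. Adjusted rewards are added to $\beta$, the result is capped at $B$, and Maximizer loses if it becomes negative. This happens exactly when $\mathsf{ST}(B)$ fails.

The result is a finite stochastic parity game. By Lemma 7 and Fact 1, Maximizer wins it almost surely from every $(s,B)$ with a single MD strategy. Storing $\beta$ as the mode gives an FD strategy $\sigma^*$ in $\mathcal H$, in which the transfers are only used to update the mode.

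Let $C_\ell$ be the sum of the transfer entries realized in the first $\ell$ steps. Almost surely, $f$ times the true reward of these steps is at least $-B-C_\ell$. So a violation of $\mathsf{EN}(i)$ implies $C_\ell\ge fi-B$ for some $\ell$.

For $\theta=1/W^2$, every nonzero transfer satisfies $\mathbb E[e^{\theta c_t}]\le1-\theta+\theta^2W^2=1$. Thus $e^{\theta C_\ell}$ is a supermartingale. By Ville's inequality, $\mathsf{EN}(i)$ fails in $\mathcal H$ with probability at most $e^{-(fi-B)/W^2}\le\varepsilon$.

Along plays of $\mathcal H$, the value $v$ is a submartingale in $[0,1]$. So a state of value 0 is reached with probability at most $1-v(s)$. All other plays of $\mathcal H$ are also plays of $\mathcal G$, and the claim follows. $\square$

### 6.3 Completing the proof

*Proof of Theorem 1.* Item 1 is Lemma 4. Item 2 follows from Lemma 5 with $\eta<(1-\varepsilon_1)/2$.

For Item 3 we use the unfolding of [7], with the threshold $N$ from Lemma 8. Let $\mathcal G'$ be the finite parity game that records energy levels $1,\dots,N-1$ in its states. Maximizer loses if the level drops to 0 or below. If the level is at least $N$ at a state $s$, she wins with probability $v(s)$ and loses otherwise. Let $v'$ be the value of the initial configuration in $\mathcal G'$, and take optimal MD strategies for both players.

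In $\mathcal G$, each player follows this strategy until the level is first at least $N$. Maximizer then switches to $\sigma^*$, and Minimizer to $\pi^*$. By Lemma 8, Maximizer guarantees at least $v'-\varepsilon$. Since $\mathsf{EN}(i)\cap\mathsf{EPAR}\subseteq\mathsf{Gain}$, Minimizer concedes at most $v'$. Both strategies are therefore $\varepsilon$-optimal. They use at most $N+B+1=2^{O(|\mathcal G|)}\log(2/\varepsilon)$ modes.

The final assertion combines Item 3 with Item 1 for $\varepsilon\le\varepsilon_0$, and with Item 2 for $\varepsilon_0<\varepsilon\le\varepsilon_1$. $\square$

## 7 Adding Further Counters

We describe games by programs. A *counter* is an energy level minus 1. All counters start at 0, and Maximizer loses if one becomes negative. Maximizer resolves `either … or …` and decides how often each `loop` is run. Every loop decrements a counter that it does not increment, so staying in a loop forever loses.

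### 7.1 The cost of a buffer

A buffer consists of two counters $u,w$, whose sum is its capacity. Refilling it is paid for from a counter $x$.

```
Serve(u,w):
  with probability 2/3:  either { u -= 1; w += 1 }
                         or     { x -= 3; loop { w -= 1; u += 1 } }
  with probability 1/3:  either { w -= 1; u += 1 } or { skip }
```

The *greedy* policy takes the first option whenever that keeps $u,w\ge0$, and it refills completely whenever it pays. Define
$$\varphi(a)=\frac1{a+2^{-a-1}},\qquad F(a)=a+a^22^{a+1}.$$
Direct calculation shows that, for $a\ge1$,
$$\varphi(a)=\frac1a-\frac1{F(a)}\qquad\text{and}\qquad\varphi(a-1)>\frac1a.\tag{5}$$

**Lemma 9.** *Let $a\in\mathbb N$, and let $P_\ell$ be the total price paid in the first $\ell$ calls of* `Serve(u,w)`.

1. *Under any strategies, $\liminf P_\ell/\ell\ge\varphi(a)$ on almost every play that makes infinitely many calls and on which $u$ eventually stays in an interval of $a+1$ integers.*
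2. *If initially $u=a$ and $w=0$, then the greedy policy has $P_\ell\le\ell\varphi(a)-\sum_{i\le\ell}\Delta_i$, where the $\Delta_i$ are martingale differences with $|\Delta_i|\le4\varphi(a)$.*

*Proof.* Write $\varphi=\varphi(a)$. For $-1\le u\le a+1$ put
$$h(u)=3\varphi\cdot\bigl(u+1-(2^{u+1}-1)2^{-a-1}\bigr).$$
Then $h(-1)=0$ and $h(a)=h(a+1)=3$. For $-1\le u\le a$ we have $h(u+1)-h(u)=3\varphi(1-2^{u-a})\in[0,3\varphi]$. Consequently, for $0\le u\le a$,
$$\tfrac23h(u-1)+\tfrac13h(u+1)=h(u)-\varphi.$$

There are countably many intervals, so fix one and shift it to $[0,a]$. Let $u_i$ be the shifted value before call $i$. If $u_i\in[0,a]$, put $\Delta_i=h(u_i-1)-h(u_i)+\varphi$ in the first random branch and $\Delta_i=h(u_i+1)-h(u_i)+\varphi$ in the second. Otherwise, or if there is no such call, put $\Delta_i=0$. These are martingale differences bounded by $4\varphi$.

If $u_i,u_{i+1}\in[0,a]$, then every option satisfies
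$$h(u_{i+1})-h(u_i)-(\text{price of call }i)\le\Delta_i-\varphi.$$
For the paid option this holds because $h(u_{i+1})-3\le0\le h(u_i-1)$. Summing and applying the strong law for bounded martingale differences gives Item 1. For the greedy policy the inequality is an equality and $h(u_1)$ is maximal, which gives Item 2. $\square$

### 7.2 The game

We need a weak computation of $F$, in the style of [14]. It uses four fresh counters.

```
Grow(p -> out):
  loop { p -= 1; p' += 1; p'' += 1; e += 2; out += 1 }
  loop { p' -= 1;  loop { e -= 1; e' += 1 };  loop { e' -= 1; e += 2 } }
  loop { p'' -= 1; loop { e -= 1; e' += 1; out += 1 };
                   loop { e' -= 1; e += 1 } }
```

Suppose that initially $p\le a$. The first loop outputs at most $a$ and leaves $e\le2a$. The second at most doubles $e+e'$ in each of at most $a$ iterations. The third outputs at most $e+e'$ in each of at most $a$ iterations. So the output is at most $F(a)$. It equals $F(a)$ if $p=a$ and every loop is run as often as possible. If `out` is a list of counters, each of them receives the output.

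In `Check(y)`, Minimizer either lets the program continue or *stops* it. If he stops it, $y$ is decremented as long as a fair coin shows tails, and the play then enters the winning sink. Maximizer then loses with probability $2^{-y-1}$.

For $k\ge4$, the game $\mathcal G_k$ is the following program. It has $7k+8$ counters.

```
repeat { y += 1; p_1 += 1; u_1 += 1 } until a fair coin shows heads
for i = 1,...,k-1:  Grow(p_i -> p_(i+1), u_(i+1))
Grow(p_k -> p_(k+1));  Grow(p_(k+1) -> x)
forever:
  Check(y)
  loop { y -= 1; z += 1; Serve(u_1,w_1); ...; Serve(u_k,w_k) }
  Check(z)
  loop { z -= 1; y += 1 }
  x += 1
```

The first line is run $j\ge1$ times with probability $2^{-j}$. We call this *branch $j$*. Afterwards $y+z=j$. Put $a_1=j$ and $a_{i+1}=F(a_i)$. Buffer $i$ then has capacity at most $a_i$. A *round* is one call of all $k$ buffers. By (5), greedy rounds at full capacity have average cost
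$$\sum_{i=1}^k\varphi(a_i)=\frac1j-\frac1{a_{k+1}}.\tag{6}$$
This is just below the income of $1/j$ per round.

**Lemma 10.** *In branch $j$ of $\mathcal G_k$ the value is at least $1-\frac34 2^{-j}$. Against an FR strategy with $M$ modes, where $M|S|\le a_k$, Minimizer can hold the winning probability in this branch to at most $1-2^{-j}$.*

*Proof.* Let Maximizer run all loops as often as possible and serve greedily. Every checked counter then equals $j$, so stopping makes her lose with probability $2^{-j-1}$. Before a stop, only $x$ can become negative.

Put $b=a_{k+1}\ge\max(5,j)$. The counter $x$ starts the main loop at $F(b)$. By Lemma 9(2) and (6), during round $\ell$ we have
$$x\ge F(b)-1+X_\ell,\qquad\text{where }X_\ell=\ell/b+\sum_{i\le\ell}\Delta_i.$$
Here $\Delta_i$ is the sum of the $k$ martingale differences of round $i$, so $|\Delta_i|\le4$. By Hoeffding's lemma, $e^{-X_\ell/(8b)}$ is a supermartingale. Hence $x$ becomes negative with probability at most $e^{-(F(b)-1)/(8b)}\le2^{-j-2}$. This proves the first claim.

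For the second claim, suppose first that Minimizer never stops. The play is then generated by a Markov chain with at most $M|S|$ states. Consider the plays in branch $j$ on which no counter becomes negative and every checked counter equals $j$. We show that they have probability 0.

On such a play, every pass through the main loop has exactly $j$ rounds and income 1. Also $u_i\in[0,a_i]$ throughout. Almost surely, the play enters a bottom strongly connected component of the chain and traverses every finite path of that component.

No cycle of this component can change $u_k$, since $a_k+1$ repetitions of it would leave $[0,a_k]$. So from then on $u_k$ is a function of the state of the chain. It changes by at most 1 in each step, and hence stays in an interval of at most $M|S|\le a_k$ integers. By Lemma 9(1) and (5), the long-run cost per round is almost surely at least
$$\sum_{i<k}\varphi(a_i)+\varphi(a_k-1)>\Bigl(\frac1j-\frac1{a_k}\Bigr)+\frac1{a_k}=\frac1j.$$
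Thus $x\to-\infty$, a contradiction.

Now let Minimizer stop at the first checked counter that is below $j$. Almost surely, either some counter becomes negative or he stops. After such a stop, Maximizer loses with probability at least $2^{-j}$. $\square$

*Proof of Theorem 2.* Consider $\mathcal G_k$, and let $j=\lceil\frac12\log_2(1/\varepsilon)\rceil-2$, so that $4^{-j-1}>\varepsilon$. Take an FR strategy with $M|S|\le a_k$, where $a_k$ refers to branch $j$. Let Minimizer use Lemma 10 in this branch and play arbitrarily close to optimally in all others. The strategy then falls short of the value by at least $2^{-j}\cdot2^{-j}/4>\varepsilon$.

So an $\varepsilon$-optimal strategy has $M>a_k/|S|$. For small $\varepsilon$ we have $a_2\ge\varepsilon^{-1/2}$, and always $a_{i+1}\ge2^{a_i}$. Hence, for all sufficiently small $\varepsilon$,
$$M>\exp_{k-2}(\varepsilon^{-1/2})/|S|\ge\exp_{k-3}(1/\varepsilon).$$
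The game $\mathcal G_{k+3}$ proves the theorem. $\square$

## 8 Conclusion & Extensions

With one counter, storing the energy level exactly up to a singly exponential threshold is optimal in the worst case, up to the constant in the exponent. With more counters, no fixed number of exponentials in $1/\varepsilon$ bounds the memory for all games.

Three questions remain.

- We have not matched the constants in the exponent of Theorem 1.
- Lemma 3 uses that the memory update does not depend on time. We do not know whether Theorem 1(1) still holds when strategies get a step counter for free.
- Theorem 2 is only a lower bound, and we have not minimized the number of counters. We do not know how many counters are needed before the memory stops being polylogarithmic in $1/\varepsilon$.

## References

1. M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
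2. T. Brázdil, V. Brožek, K. Etessami and A. Kučera. Approximating the termination value of one-counter MDPs and stochastic games. *Information and Computation* 222:121–138, 2013.
3. K. Chatterjee and L. Doyen. Energy parity games. *ICALP*, 2010.
4. K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.
5. K. Chatterjee, M. Jurdziński and T. A. Henzinger. Quantitative stochastic parity games. *SODA*, 2004.
6. K. Chatterjee, M. Randour and J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. *Acta Informatica* 51, 2014.
7. M. Dantam and R. Mayr. Approximating the value of energy-parity objectives in simple stochastic games. *MFCS*, 2023. arXiv:2307.05762.
8. M. Dantam and R. Mayr. Finite-memory strategies for almost-sure energy-meanpayoff objectives in MDPs. *ICALP*, 2024. arXiv:2404.14522.
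9. M. Dantam and R. Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. arXiv:2606.19324, 2026.
10. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
11. H. Gimbert and E. Kelmendi. Submixing and shift-invariant stochastic games. arXiv:1401.6575.
12. H. Gimbert, Y. Oualhadj and S. Paul. Computing optimal strategies for Markov decision processes with parity and positive-average conditions. HAL report hal-00559173, 2011.
13. M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.
14. J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science* 8, 1979.
15. F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory* 32, 1986.
16. R. Mayr, S. Schewe, P. Totzke and D. Wojtczak. MDPs with energy-parity objectives. *LICS*, 2017.
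17. R. Mayr, S. Schewe, P. Totzke and D. Wojtczak. Simple stochastic games with almost-sure energy-parity objectives are in NP and coNP. *FoSSaCS*, 2021.
18. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
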